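# Quickest Detection of Arbitrary Causal Changes: Interventions and the Fractional Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential detection of an arbitrary change in a causal network with continuous variables, when the observer may intervene on sets of nodes. Any number of mechanisms may change, edges may appear or disappear, and the new mechanisms may depend on their parents in any way. The size $\varepsilon$ of a change is its Kullback–Leibler information at a fixed resolution of the residuals. We determine the minimax delay at average run length $\gamma$. If every set of nodes can be intervened on, it is $(\chi_f(G)+o(1))\log\gamma/\varepsilon$, where $\chi_f(G)$ is the fractional chromatic number of the causal graph. For restricted interventions, a fractional covering number takes its place. When that number is infinite, the minimax delay is exactly $\gamma$, so the data are useless. The optimal method replays observed states and does not need the post-change graph. The same constant governs weak smooth changes in Gaussian models, where we also find the sequence of phases leading to the classical delay. The law extends to time-lagged edges.

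## 1 Introduction

In sequential change point detection, vectors $X^1,X^2,\dots\in\mathbb R^p$ arrive one at a time. They have a known law $P$ before an unknown time $\tau$, and another law $Q$ from then on. The observer wants an alarm soon after $\tau$, while keeping the mean time to a false alarm above $\gamma$. When $Q$ is known, the best worst-case delay is
$$(1+o(1))\,\frac{\log\gamma}{\mathrm{KL}(Q\|P)} \tag{1}$$
(Lorden, 1971).

Suppose now that the data come from a causal network and that the observer may intervene. Xu and Zhang (2025) introduced this problem. They treat a linear Gaussian model in which one parameter changes and one node is intervened on at a time. There an intervention acts as an amplifier: a large value at the origin of the changed edge produces a large shift at its target. Their work leaves a broader question open. What are interventions worth when the form of the change is unknown, and how does the answer depend on the graph?

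In this generality, interventions matter because they allow repetition. Consider $X_1\to X_2$ and cut the range of $X_1$ into tiny intervals. On each interval, let the change push $X_2$ above or below its old median, in a direction fixed by a coin toss. A passive observer never meets the same interval twice and sees nothing unusual. An observer who holds $X_1$ at one value only has to detect the bias of a coin.

A node that is held fixed reveals nothing about its own mechanism, however. The mechanisms that can be checked at the same time therefore form an independent set of the graph. We show that this is the only obstruction to first order. Our contributions are the following.

- **The minimax delay.** For every pre-change network with continuous conditional distributions, the minimax delay over changes of size at least $\varepsilon$ is
$$(\chi+o(1))\,\frac{\log\gamma}{\varepsilon}.$$
Here $\chi$ is a covering number determined by the graph and the allowed interventions. It is the fractional chromatic number when all interventions are allowed. If $\chi=\infty$, the minimax delay equals $\gamma$. This happens for single-node interventions as soon as one node has two parents.
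- **An adaptive method.** Our method, Replay, is first-order minimax simultaneously for every division of the change among the nodes. It needs neither this division nor the post-change graph, and it only uses intervention values that the system has itself produced.
- **Smooth changes.** The same constant holds for weak Hölder-smooth changes in additive Gaussian models, measured by the full KL divergence. As $\gamma$ grows further, the constant passes through a sequence of phases that ends at (1). We determine it in each phase.
- **Time-lagged edges.** The law holds with the fractional chromatic number of the graph unrolled in time.

Simultaneous interventions and time-lagged edges are both listed as open directions by Xu and Zhang.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 designs the interventions, and Section 5 gives the detection method. Section 6 contains the theorems, Section 7 gives examples, and Section 8 concludes. All proofs are in the appendices.

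## 2 Literature Review

**Online change point detection** has a well-developed optimality theory (Lorden, 1971; Lai, 1998). We use Lai's argument for selecting a time window with few false alarms. Our false alarm bound is the standard martingale argument, as in Shin et al. (2024).

**Change detection with controlled sensing** was solved to first order for finite action and parameter sets by Veeravalli et al. (2024). Huang et al. (2026) select actions by upper confidence bounds. Liu et al. (2026) treat functional data whose mean shift is sparse in a given basis. These works, like Xu and Zhang (2025), compare the delay with the information of the best action under a fixed alternative. We ask for guarantees that are uniform over an infinite-dimensional class, and the constant is then different.

**Testing causal models with interventions** is the closest work outside change detection. Acharya et al. (2018) test discrete networks of bounded in-degree with covering interventions, which leave a node free and fix its parents. Our notion of an exposed node comes from there. They cover every parent configuration, which is impossible for continuous variables, and they do not seek sharp constants. Drawing a sample and then querying at part of it is an idea from testing with conditional samples (Bhattacharyya and Chakraborty, 2018; Adar et al., 2024). Graph colorings also arise in designing experiments that orient edges (Hauser and Bühlmann, 2014; Kocaoglu et al., 2017).

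**Nonparametric testing and search** supply our other tools. Random perturbations on small cells go back to Ingster (1993), and a related obstruction makes conditional independence testing hard (Shah and Peters, 2020). Our search combines knockout tournaments (Feige et al., 1994; compare Even-Dar et al., 2006) with Levin's allocation of effort across scales (see Goldreich, 2014, and, for biased coins, Jamieson et al., 2016).

## 3 Problem Formulation for Causal Change Point Detection

### 3.1 Notations

We write $[p]=\{1,\dots,p\}$, and $x_S$ for the coordinates of $x$ in $S$. For vectors and arrays, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. The relations $a\sim b$ and $a\ll b$ mean $a/b\to1$ and $a/b\to0$. Constants $c,C>0$ may change from line to line.

### 3.2 Causal Model

Let $G$ be a directed acyclic graph on $[p]$, numbered in topological order. It contains every edge that may be present before or after the change. Node $k$ has parents $pa(k)$, and $d$ is the largest in-degree. Before the change, $X_k$ is drawn from a kernel $P_k(\cdot\mid X_{pa(k)})$, which may ignore some parents. All draws use independent noise.

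**Assumption 1.** The distribution function $F_k(\cdot\mid x_{pa(k)})$ of $P_k$ is known, and it is continuous for every value of $x_{pa(k)}$.

### 3.3 Change Point Setting

From time $\tau$ on, the $P_k$ are replaced by unknown kernels $Q_k(\cdot\mid X_{pa(k)})$. These are arbitrary. We write $P$ and $Q$ for the two models and also for their joint laws without intervention.

## 4 Intervention Policy Design

### 4.1 Intervention Mechanism

Let $\mathcal S$ be the family of node sets that can be intervened on, with $\emptyset\in\mathcal S$. An intervention is a pair $a=(S,x)$ with $S\in\mathcal S$ and $x\in\mathbb R^p$. It *clamps* $X_S$ at $x_S$. The other nodes are *free* and follow their current kernels. The whole vector is then observed.

### 4.2 Centralization and Optimal Intervention Set Design

We replace the linear centralization of Xu and Zhang by a discretized probability integral transform.

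**Definition 1 (Centralization and size).** Fix an integer $M\ge2$, and put
$$Y_k=\max\{1,\lceil M F_k(X_k\mid X_{pa(k)})\rceil\}\in[M].$$
Let $q_k(x)$ be the law of $Y_k$ under $Q_k(\cdot\mid x_{pa(k)})$. With $I(q)=\sum_iq_i\log(Mq_i)$, define
$$w_k(Q)=\mathbb E_Q\,I(q_k(X)).$$
The *size* of the change is $\sum_kw_k(Q)$.

**Proposition 1.**

1. Before the change, under any intervention $(S,x)$, the variables $Y_k$, $k\notin S$, are independent and uniform on $[M]$.
2. The size is at most $\mathrm{KL}(Q\|P)$. If this divergence is finite, the size increases to it along $M=2,4,8,\dots$.

*Proof.* See Appendix A.

Only a node's own residual is discretized, and its parents are not. Some restriction on the residual is needed: even for $p=1$, no test is uniformly consistent against all laws at a given KL distance. Section 6.3 works with the full divergence in Gaussian models.

**Definition 2 (Exposure).** The nodes *exposed* by $S$ are
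$$\mathrm{Ex}(S)=\{k\notin S: pa(k)\subseteq S\}.$$
For $w\in[0,\infty)^p$, set
$$\alpha(w)=\max_{S\in\mathcal S}\sum_{k\in \mathrm{Ex}(S)}w_k .$$
The covering number is
$$\chi=\min\Big\{\sum_{S\in\mathcal S}c_S:\ c_S\ge0,\ \sum_{S:\,k\in \mathrm{Ex}(S)}c_S\ge1\ \text{ for all }k\Big\},\tag{2}$$
with $\chi=\infty$ if some node is never exposed.

The fractional chromatic number $\chi_f(G)$ is the value of the same program over the independent sets of $G$, with directions ignored.

**Proposition 2.** The minimum of $\alpha(u)$ over probability vectors $u$ is $1/\chi$. If $\mathcal S$ contains all subsets of $[p]$, then $\chi=\chi_f(G)$.

*Proof.* See Appendix A.

### 4.3 Intervention Value Design

A change may be weak everywhere, or strong on a rare set of states. We will find a useful state by comparing interventions directly.

The *profile* $q(a)$ of $a=(S,x)$ is the array of post-change probabilities $\mathbb P(Y_k=i)$ under $a$, for $k\notin S$ and $i\in[M]$. The empirical profile $\hat q$ of $n$ repetitions satisfies
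$$\mathbb E|\hat q-q(a)|^2\le p/n.\tag{3}$$
For an array $q$ of probability vectors and $\rho\in(0,1)$, define
$$q^\rho=(1-\rho)q+\rho/M,\qquad s(q)=\Big(\sum_kI(q_k^\rho)\Big)^{1/2},\qquad \lambda(q)_{k,i}=\log(Mq^\rho_{k,i}).$$
We call $s(a)=s(q(a))$ the *score* of $a$. Fix an accuracy $\eta\in(0,1/100]$.

**Lemma 1.** There are $\rho$ and $\Gamma\ge M$, depending only on $M$ and $\eta$, such that for all arrays $q,q'$ of the same shape:

- (a) $s(q)^2\ge(1-\eta)\sum_kI(q_k)$;
- (b) $\langle q,\lambda(q)\rangle\ge s(q)^2$;
- (c) $|\lambda(q)|\le\Gamma s(q)$ and $|s(q)-s(q')|\le\Gamma|q-q'|$.

We use this $\rho$ and $\Gamma$ from now on.

> **Algorithm 1: Knockout$(\mathcal A,\theta)$**
>
> Start with a list $\mathcal A$ of interventions. In round $r=1,2,\dots$:
>
> 1. Pair the survivors, allowing one bye.
> 2. Perform each paired intervention $\lceil64\Gamma^2p\,r^6/(\eta\theta^2)\rceil$ new times.
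> 3. From each pair, keep the one whose empirical profile has the larger score.
>
> Return the last survivor.

**Lemma 2.** Let $0<\theta^2\le\Gamma^2p$. Algorithm 1 takes a deterministic number of steps, at most $C\Gamma^2p|\mathcal A|/(\eta\theta^2)$ with $C$ absolute. After the change, its output has score at least $\max_{a\in\mathcal A}s(a)-\theta$ with probability at least $1-\eta$.

*Proof of Lemmas 1 and 2.* See Appendix B.

## 5 Change Point Detection with Adaptive Intervention

The method has two further inputs. The first, $B\in(0,\log M]$, bounds $I(q_k(x))$; the choice $B=\log M$ is always valid. The second, $\alpha_0\in(0,pB]$, is the smallest value of $\alpha(w(Q))$ that we wish to detect. Put
$$K=\lceil\eta^{-2}\rceil,\qquad J=\lfloor\log_2(pB/\alpha_0)\rfloor+1,\qquad \theta_j=\eta\sqrt{2^{j-2}\alpha_0}.$$

> **Algorithm 2: Replay, with threshold $b$**
>
> Set $W=0$ and repeat the following epoch.
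>
> 1. For each level $j=0,\dots,J$, observe $K2^j$ states without intervention. Let $\mathcal A_j$ list all $(S,x)$ with $S\in\mathcal S$ and $x$ among these states.
> 2. Compute $a_j=\text{Knockout}(\mathcal A_j,\theta_j)$ for each $j$. Then compute $a^*=\text{Knockout}((a_0,\dots,a_J),\theta_0)$.
> 3. Perform $a^*$ for $\lceil\Gamma^2p/(\eta\theta_0^2)\rceil$ steps, giving an empirical profile $\hat q$.
> 4. Let $n_1$ be the length of steps 1–3. Perform $a^*$ for $n=\lceil n_1/\eta\rceil$ more steps, giving an empirical profile $\bar q$.
> 5. Put $U=n\langle\bar q,\lambda(\hat q)\rangle$ and $\Lambda=\log\frac{1+e^{U}}2$. Update $W\leftarrow\max\{W,0\}+\Lambda$, and raise an alarm if $W\ge b$.

Higher levels inspect more states with less precision, so all levels cost about the same. Step 4 occupies most of the epoch. The algorithm uses the pre-change distribution functions, but it does not use $G$.

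## 6 Theoretical Analysis

### 6.1 General Lower Bound

Let $V^1,V^2,\dots$ be independent uniform variables available for randomization, and let $\mathcal F_t=\sigma(V^s,X^s:s\le t)$. A *detection method* $(A,T)$ consists of a policy $A$ and a stopping time $T$. For every $t\ge1$, the policy chooses an intervention $(S_t,x^t)$ from $\mathcal F_{t-1}$ and $V^t$.

Let $\mathcal C_\gamma$ be the class of methods with $\mathbb E_\infty T\ge\gamma>1$, where the subscript $\infty$ means that no change occurs. We use Lorden's delay
$$\mathcal J_Q(A,T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\ \mathbb E^Q_\tau\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$
Let $\mathcal Q(w)$ be the class of post-change models with $w_k(Q)\ge w_k$ for all $k$.

**Theorem 1.** Let $w\in[0,\log M]^p$, $\alpha=\alpha(w)$ and $(A,T)\in\mathcal C_\gamma$. If $L_\alpha=\log(\gamma\alpha)\ge1$, then
$$\sup_{Q\in\mathcal Q(w)}\mathcal J_Q(A,T)\ge\frac{L_\alpha-\log(L_\alpha^2+\alpha)-2}{\alpha}.$$
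If $\alpha=0$, the supremum is at least $\gamma$.

*Proof.* See Appendix C.

The bound allows arbitrary intervention values, however large. The models used in its proof have $\mathrm{KL}(Q\|P)=\sum_kw_k$ exactly.

### 6.2 First-order Optimality of Replay

**Lemma 3.** If $\gamma\alpha_0>1$ and $b=\log(\gamma\alpha_0)$, then Replay belongs to $\mathcal C_\gamma$.

**Lemma 4.** Suppose $I(q_k(x))\le B$ for all $k,x$, and $\alpha=\alpha(w(Q))\ge\alpha_0$. In an epoch that starts after the change, $U\ge(1-10\eta)n\alpha$ with probability at least $1-5\eta$.

**Theorem 2.** Under the conditions of Lemmas 3 and 4,
$$\mathcal J_Q(\text{Replay})\le(1+21\eta)\frac{\log(\gamma\alpha_0)}{\alpha(w(Q))}+\frac{C\,p\,|\mathcal S|}{\alpha_0}\log\frac{4pB}{\alpha_0},$$
where $C$ depends only on $M$ and $\eta$.

Our main result follows from Theorems 1 and 2. Define
$$\mathcal J^*(\gamma,\varepsilon)=\inf_{(A,T)\in\mathcal C_\gamma}\ \sup\Big\{\mathcal J_Q(A,T):\sum_kw_k(Q)\ge\varepsilon\Big\}.$$

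**Theorem 3.** Fix $\varepsilon\in(0,\log M]$.

1. If $\chi<\infty$, then as $\gamma\to\infty$,
$$\mathcal J^*(\gamma,\varepsilon)\sim\chi\,\frac{\log\gamma}{\varepsilon}.$$
When all interventions are allowed, the constant is $\chi_f(G)$.
2. If $\chi=\infty$, then $\mathcal J^*(\gamma,\varepsilon)=\gamma$ for every $\gamma>1$.
3. Fix $\alpha_0$, take $B=\log M$, and let $\eta\to0$ slowly enough as $\gamma\to\infty$. Simultaneously for all $w\in[0,\log M]^p$ with $\alpha(w)\ge\alpha_0$,
$$\sup_{Q\in\mathcal Q(w)}\mathcal J_Q(\text{Replay})\sim\inf_{(A,T)\in\mathcal C_\gamma}\sup_{Q\in\mathcal Q(w)}\mathcal J_Q(A,T)\sim\frac{\log\gamma}{\alpha(w)}.$$

*Proof of Lemmas 3–4 and Theorems 2–3.* See Appendix D.

### 6.3 Smooth Changes in Gaussian Models

The models behind Theorem 1 are very irregular. We now show that smoothness does not remove the constant $\chi$. Let the pre-change model be $X_k=f_k(X_{pa(k)})+\sigma_kZ_k$, with $\sigma_k>0$ and independent standard normal $Z_k$. Linear $f_k$ give the pre-change model of Xu and Zhang.

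Fix $\beta>0$. For $2\le\kappa\le1/(2\varepsilon)$, let $\mathcal G(\varepsilon,\kappa)$ consist of the models
$$X_k=f_k(X_{pa(k)})+\sigma_k\delta_k(X_{pa(k)})+\sigma_kZ_k$$
such that
$$\|\delta_k\|_{C^\beta}\le1,\qquad \delta_k^2\le2\kappa\varepsilon,\qquad \mathrm{KL}(Q\|P)=\tfrac12\sum_k\mathbb E_Q\delta_k^2\ge\varepsilon .$$
Here $\|\cdot\|_{C^\beta}$ is the Hölder norm. It dominates the supremum norm, so the largest $\kappa$ adds no restriction. Let $\mathcal J^*_\beta$ be the minimax delay over this class. All limits in this subsection have
$$\varepsilon\to0,\qquad L=\log(\gamma\varepsilon)\to\infty,$$
with the pre-change model fixed.

For $0\le m\le d$, let $\mathrm{Ex}_m(S)$ be the set of free nodes with at most $m$ free parents. Define $\chi_m$ by (2) with these sets. Then $\chi=\chi_0\ge\chi_1\ge\dots\ge\chi_d=1$.

**Theorem 4.**

1. If $\chi<\infty$ and $\log\kappa\ll L\ll\varepsilon^{-1/(2\beta)}$, then $\mathcal J^*_\beta\sim\chi L/\varepsilon$. Replay attains this delay.
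2. If $\chi_m=\infty$ and $\gamma\ge\varepsilon^{-4}$, then for small $\varepsilon$,
$$\mathcal J^*_\beta\ge c\min\Big\{\varepsilon^{-2}\log\gamma,\ \ \varepsilon^{-1-(m+1)/(4\beta)}\sqrt{\log\gamma}\Big\}.$$

For example, take $\gamma=\varepsilon^{-4}$ and $\kappa$ fixed. If every node can be exposed, the delay has order $\varepsilon^{-1}\log(1/\varepsilon)$, whatever $d$ and $\beta$ are. Otherwise it is larger by a power of $1/\varepsilon$.

For much larger $\gamma$ there is time to learn functions of a few variables, so not all parents need to be clamped. A *design* $\pi$ is a law of $(S,x)$ under which $x$ has a density given $S$. For functions $g_k$ of $x_{pa(k)}$, put
$$\Pi_m(\pi,g)=\mathbb E\sum_{k\in \mathrm{Ex}_m(S)}g_k(X),$$
where $(S,x)$ has law $\pi$ and $X$ follows the pre-change model under that intervention. Let $\mathcal H$ be the set of measurable $g$ with $0\le g_k\le\kappa$ and $\sum_k\mathbb E_Pg_k\ge1$. Define
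$$v_m=\sup_\pi\inf_{g\in\mathcal H}\Pi_m(\pi,g).$$

**Theorem 5.** Let the $f_k$ be Lipschitz, let $\kappa$ be fixed, and suppose $\chi_m<\infty$. If
$$\varepsilon^{-m/(2\beta)}\ll L\ll\varepsilon^{-(m+1)/(2\beta)},$$
then $\mathcal J^*_\beta\sim L/(v_m\varepsilon)$. For $m=d$, the upper restriction on $L$ is not needed.

Moreover, $0<v_m\le1/\chi_m$. The equality $v_m=1/\chi_m$ holds if $m=0$, if $m=d$, or if the $f_k$ are constant.

*Proof of Theorems 4 and 5.* See Appendix E.

### 6.4 Time-lagged Edges

Let $G_\infty$ be a directed acyclic graph on $\mathbb Z\times[p]$, invariant under time shifts, whose edges have lags between $0$ and $\ell$. The kernels $P_k$ and $Q_k$ may now depend on lagged parents, so interventions affect future data. Assumption 1 remains in force, the initial $\ell$ observations are fixed, and all sets may be clamped.

Fix a stationary law $\mu$ on paths that the observer can simulate, such as a stationary law of the pre-change process. Measure a change by $w_k(Q)=\mathbb E_\mu I(q_k(X))$. Let $G_R$ be the restriction of $G_\infty$ to $R$ consecutive times, and put $\chi_{\rm lag}=\sup_R\chi_f(G_R)$. This is at most $(\ell+1)p$.

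**Theorem 6.** For fixed $\varepsilon\in(0,\log M]$, the minimax delay over changes of size at least $\varepsilon$ is $(\chi_{\rm lag}+o(1))\log\gamma/\varepsilon$.

*Proof.* See Appendix F.

### 6.5 Discussions of the Theorems

These are minimax results. A particular change, such as a change in a linear coefficient, can be detected faster by amplifying it. Theorem 1 shows that no choice of intervention values achieves such a gain uniformly.

Since Replay does not use $G$, Theorem 2 applies with the smallest graph that contains the actual pre-change and post-change edges. If only one mechanism changes and its node can be exposed, then $\alpha(w)$ is the whole size of the change and no factor is lost.

The remainder in Theorem 2 contains $|\mathcal S|$, which can be exponential in $p$. When $G$ is known, one may keep only $\emptyset$ and the at most $p$ sets in a basic optimal solution of (2). This preserves $\chi$ and makes the remainder polynomial in $p$.

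## 7 Examples

The table lists the constant of Theorem 3. Each graph is assumed to have at least one edge.

| Graph | Nodes clamped at once | $\chi$ |
|---|---|---|
| Any graph | none | $\infty$ |
| Largest in-degree $d$ | fewer than $d$ | $\infty$ |
| Directed chain, $p\ge3$ | at most one | $p-1$ |
| Chain, polytree, or network with edges between consecutive layers | any | $2$ |
| Skeleton is a cycle of length $2r+1$ | any | $2+1/r$ |
| Largest in-degree $d$ | any | at most $d+1$ |
| Complete graph | any | $p$ |

In the third row, node $k\ge2$ is exposed only by $\{k-1\}$, and $\{2\}$ also exposes the root. The last four rows are standard facts about $\chi_f$. A layered network thus loses only a factor of two, however wide or deep it is.

For the complete graph with constant $f_k$ and unrestricted interventions, $\chi_m=p/(m+1)$. Theorem 5 then gives the successive constants $p,\ p/2,\ p/3,\dots,1$.

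For a scalar nonlinear autoregression, lags $\{1,\dots,\ell\}$ give $\chi_{\rm lag}=\ell+1$, and lags $\{1,7\}$ give $2$. Lags $\{1,12\}$ give $13/6$, because the unrolled graph contains a 13-cycle and reduction of time modulo 13 maps it homomorphically onto one.

## 8 Conclusion

When the form of a causal change is unknown, interventions make uniform detection possible by letting the observer repeat a mechanism's input. The resulting loss relative to (1) is exactly a fractional covering number of the graph. One adaptive method attains it, and the same law holds for weak smooth changes and for lagged edges.

We have assumed a known pre-change model, exact clamping and no hidden confounders. The optimal dependence of the remainder on $p$ remains open, as does the behavior at the boundaries between the phases of Theorem 5.

## Appendix A. Proof of Propositions 1 and 2

**Proposition 1.** Generate the free nodes in order. Given everything generated earlier, $F_k(X_k\mid X_{pa(k)})$ is uniform by Assumption 1. This proves part 1.

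The chain rule gives $\mathrm{KL}(Q\|P)=\sum_k\mathbb E_Q\mathrm{KL}(Q_k\|P_k)$, and data processing gives the inequality in part 2. Under $P_k$, the value $X_k$ is almost surely a function of $F_k(X_k\mid x_{pa(k)})$. The limit therefore follows from the monotone convergence of KL divergence along refining partitions. ∎

**Proposition 2.** If node $k$ is never exposed, the $k$th unit vector has $\alpha=0$. Otherwise, linear programming duality gives
$$\chi=\max\Big\{\sum_ky_k:y\ge0,\ \alpha(y)\le1\Big\},$$
and the first claim follows by homogeneity.

An exposed set is independent, because the parents of its members are clamped. Conversely, every independent set is exposed by its complement. ∎

## Appendix B. Proof of Lemmas 1 and 2

**Lemma 1.** For a probability vector $q$, put $t_i=Mq_i-1$. Then
$$I(q)=\frac1M\sum_it_i^2\,\omega(t_i),\qquad \omega(t)=\frac{(1+t)\log(1+t)-t}{t^2}.$$
The function $\omega$ extends to a positive continuous function on $[-1,M-1]$. Passing to $q^\rho$ multiplies each $t_i$ by $1-\rho$. Uniform continuity now gives (a) for small $\rho$.

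By Jensen's inequality, each row of $\lambda(q)$ has a nonpositive sum. Hence
$$0\le s(q)^2=\langle q^\rho,\lambda(q)\rangle\le(1-\rho)\langle q,\lambda(q)\rangle,$$
which gives (b).

Since $Mq^\rho_{k,i}\ge\rho$, we have $|\lambda(q)_{k,i}|\le(M/\rho)|q^\rho_{k,i}-1/M|$. Pinsker's inequality gives $|\lambda(q)|\le\Gamma s(q)$ with $\Gamma=2M/\rho$.

The derivative of $s^2$ in a direction $e$ with zero row sums is $(1-\rho)\langle e,\lambda(q)\rangle$. So the derivative of $s$ is at most $\Gamma|e|$ in absolute value wherever $s>0$. Since $s$ is continuous and vanishes at only one array, (c) follows. ∎

**Lemma 2.** If round $r$ takes place, it has $\lceil|\mathcal A|2^{1-r}\rceil\le4|\mathcal A|2^{-r}$ entrants. The bound on the length follows from $\sum_rr^62^{-r}<\infty$.

Condition on the entrants of round $r$, and consider the match of a best entrant. By (3), Lemma 1(c) and Markov's inequality, each of its two estimated scores errs by more than $\theta/(4r^2)$ with probability at most $\eta/(4r^2)$. Outside these events, the best surviving score falls by at most $\theta/(2r^2)$. Sum over $r$ and use $\sum_r1/(2r^2)<1$. ∎

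## Appendix C. Proof of Theorem 1

Consider a prior on post-change models, an integer $N\ge1$, and a time $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$. Let $\bar{\mathbb P}$ be the mixture law with a change at $\tau$, and let $\mathbb P^\circ$ be the no-change law. Both are conditioned on $T\ge\tau$, and they agree on $\mathcal F_{\tau-1}$.

Put $\nu=\min\{T-\tau+1,N\}$. Reveal the nodes in order within each time step. Let $\Delta_{t,k}$ be the KL divergence of the conditional law of $X_k^t$ under $\bar{\mathbb P}$ from its conditional law under $\mathbb P^\circ$. By the chain rule, the divergence between the laws of the data up to time $\tau+\nu-1$ is
$$\mathcal K=\bar{\mathbb E}\sum_{t=\tau}^{\tau+\nu-1}\ \sum_{k\notin S_t}\Delta_{t,k}.$$

**Lemma 5.** For $(A,T)\in\mathcal C_\gamma$ and $N\ge1$, there is a $\tau$, not depending on the prior, with the following property. If $\mathcal J_Q(A,T)\le D\le N$ for every model in the prior, then $\bar{\mathbb E}\nu\le D$ and
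$$\mathcal K\ge(1-D/N)\log(\gamma/N)-\log2.\tag{4}$$

*Proof.* For any $\tau$, the definition of the delay gives $\bar{\mathbb E}(T-\tau+1)\le D$. Inequality (4) is trivial if $N\ge\gamma$, so assume $N<\gamma$.

Some $\tau\in\{1,N+1,2N+1,\dots\}$ satisfies $\mathbb P^\circ(T<\tau+N)\le N/\gamma$. Otherwise we would have $\mathbb E_\infty T<N\sum_{i\ge0}(1-N/\gamma)^i=\gamma$.

For this $\tau$, Markov's inequality gives $\bar{\mathbb P}(T<\tau+N)\ge1-D/N$. Apply data processing to this event. The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$, which gives (4). ∎

**The prior.** By continuity of $I$, choose a probability vector $\pi_k$ on $[M]$ with $I(\pi_k)=w_k$. Divide $\mathbb R^{pa(k)}$ into cubic cells of side $h$; a root has one cell. For each node $k$ and cell $z$, draw an independent uniform shift $\zeta_{k,z}$ modulo $M$. When the parents lie in $z$, let
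$$\frac{dQ_k}{dP_k}=M\,\pi_k(Y_k+\zeta_{k,z}),$$
with addition modulo $M$. Each $q_k(x)$ is a cyclic shift of $\pi_k$. So every model in the prior has $w_k(Q)=w_k$ and $\mathrm{KL}(Q\|P)=\sum_kw_k$.

**The information collected.** Each factor of the likelihood involves one shift, so the shifts remain independent under the posterior. Thus $\Delta_{t,k}=I(\bar\pi)$, where $\bar\pi$ is the posterior average of the cyclic shifts of $\pi_k$ for the current cell.

By convexity, $\Delta_{t,k}\le w_k$. The exposed nodes therefore contribute at most $\alpha$ per time step. If the cell has not been visited since $\tau$, then $\bar\pi$ is uniform and $\Delta_{t,k}=0$.

A free node that is not exposed has a free parent. It can revisit a cell only on the event
$$\mathcal B_h=\big\{|X_i^t-X_i^{t'}|\le h\ \text{ for some }\tau\le t'<t<\tau+N,\ i\notin S_t\big\}.$$
Hence
$$\mathcal K\le\alpha\,\bar{\mathbb E}\nu+N\,\bar{\mathbb P}(\mathcal B_h)\sum_kw_k .$$
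Under $\mathbb P^\circ$, which does not depend on $h$, free nodes have atomless conditional laws. So $\mathbb P^\circ(\mathcal B_h)\to0$ as $h\to0$. On this window $d\bar{\mathbb P}/d\mathbb P^\circ\le M^{pN}$, and therefore $\bar{\mathbb P}(\mathcal B_h)\to0$ too.

**Conclusion.** Let $D$ be the supremum in the theorem. Suppose first that $L_\alpha\ge1$. We may assume $D\le L_\alpha/\alpha$. Take $N=\lceil L_\alpha^2/\alpha\rceil$, so that
$$D/N\le1/L_\alpha,\qquad L_\alpha-\log(L_\alpha^2+\alpha)\le\log(\gamma/N)\le L_\alpha .$$
Letting $h\to0$ in (4) gives $\alpha D\ge L_\alpha-\log(L_\alpha^2+\alpha)-1-\log2$.

If $\alpha=0$, take $\tau=1$ and any $N$. Then $\mathcal K\to0$, and Pinsker's inequality gives
$$D\ge\bar{\mathbb E}\min\{T,N\}\longrightarrow\mathbb E_\infty\min\{T,N\}.$$
Letting $N\to\infty$ gives $D\ge\gamma$. ∎

## Appendix D. Proof of Lemmas 3–4 and Theorems 2–3

We first bound the length of an epoch. Since $2^J\le2pB/\alpha_0$, step 1 takes at most $4KpB/\alpha_0$ steps, and $\theta_J^2\le\Gamma^2p$. By Lemma 2, each level in step 2 costs at most $Cp|\mathcal S|/\alpha_0$. The final knockout and step 3 together cost at most $Cp(J+1)/\alpha_0$. Step 3 alone takes at least $1/\alpha_0$ steps. Hence
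$$\frac1{\eta\alpha_0}\le n\le\frac{Cp|\mathcal S|}{\alpha_0}\log\frac{4pB}{\alpha_0},\qquad n_1+n\le(1+\eta)n,\tag{5}$$
where $C$ depends only on $M$ and $\eta$.

**Lemma 3.** The variable $e^U$ is the product of $M\hat q^\rho_{k,Y_k^t}$ over the free nodes and the times of step 4. By Proposition 1, when there is no change, $e^U$ and $e^\Lambda$ have conditional mean one given the earlier epochs.

Index epochs by $r$. Define $H_0=0$ and $H_r=(H_{r-1}+1)e^{\Lambda_r}$. Then $H_r-r$ is a martingale, and $H_r\ge e^{W_r}$ for $r\ge1$ by induction. Optional stopping and Fatou's lemma show that the expected number of epochs up to the alarm is at least $e^b=\gamma\alpha_0$. Each epoch lasts at least $1/\alpha_0$ steps. ∎

**Lemma 4.** Let $S^*$ attain the maximum defining $\alpha$, and put
$$\Phi(x)=\sum_{k\in \mathrm{Ex}(S^*)}I(q_k(x)).$$
Then $\mathbb E_Q\Phi=\alpha$ and $\Phi\le pB<2^J\alpha_0$. Under $(S^*,x)$, each exposed $Y_k$ has law $q_k(x)$. Lemma 1(a) therefore gives
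$$s(S^*,x)^2\ge(1-\eta)\Phi(x).\tag{6}$$

Call $x$ *good for level $j$* if
$$\Phi(x)\ge(1-\eta)\alpha\quad\text{and}\quad 2^{j-1}\alpha_0\le\Phi(x)<2^j\alpha_0 .$$
Let $p_j$ be the $Q$-probability of this event. Since $(1-\eta)\alpha\ge\alpha_0/2$,
$$\sum_{j=0}^J2^j\alpha_0\,p_j\ge\mathbb E_Q[\Phi;\ \Phi\ge(1-\eta)\alpha]\ge\eta\alpha_0 .$$
The probability that no level receives a state good for it is thus at most
$$\exp\Big(-K\sum_j2^jp_j\Big)\le e^{-1/\eta}\le\eta.$$

Condition on the states of step 1, and fix one good state $x$ at its level $j$. By (6),
$$s(S^*,x)\ge(1-\eta)\sqrt\alpha,\qquad \theta_j\le\eta\,s(S^*,x).$$
Also $\theta_0\le\eta\sqrt\alpha$. Apply Lemma 2 to the knockout at this level and to the final knockout. Outside an event of probability $2\eta$, we get $s(a^*)\ge(1-3\eta)\sqrt\alpha$.

By (3), outside a further event of probability $2\eta$, both $\hat q$ and $\bar q$ are within $\theta_0/\Gamma$ of $q(a^*)$. Then $s(\hat q)\ge(1-4\eta)\sqrt\alpha$. Lemma 1(b) and (c) give
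$$\frac Un\ge s(\hat q)^2-\Gamma s(\hat q)|\bar q-\hat q|\ge s(\hat q)\big(s(\hat q)-2\theta_0\big)\ge(1-10\eta)\alpha .\qquad∎$$

**Theorem 2.** Discard the epoch containing $\tau$. The later epochs are independent and identically distributed, and they are independent of the past. Whatever the history, $W$ after any of these epochs is at least the sum of their increments $\Lambda$ so far.

We have $\Lambda\ge\max\{U,0\}-\log2$, and $\log2\le\eta n\alpha$ by (5). Thus
$$\Lambda\ge\xi:=n\alpha\big[(1-10\eta)\mathbf 1\{U\ge(1-10\eta)n\alpha\}-\eta\big].$$
Here $\xi\le n\alpha$, and Lemma 4 gives $\mathbb E\xi\ge(1-16\eta)n\alpha$. By Wald's identity,
$$\mathcal J_Q\le(1+\eta)n\Big(1+\frac{b+n\alpha}{(1-16\eta)n\alpha}\Big)\le(1+21\eta)\frac b\alpha+3n .$$
Now apply (5). ∎

**Theorem 3.** Let $\eta\to0$ slowly enough that the remainder in Theorem 2 is $o(\log\gamma)$. Since $\alpha(\cdot)$ is monotone and $\alpha(w)\le p\log M$, Theorems 1 and 2 give part 3.

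For part 1, Proposition 2 shows that every change of size at least $\varepsilon$ has $\alpha(w(Q))\ge\varepsilon/\chi$. Theorem 2 with $\alpha_0=\varepsilon/\chi$ gives the upper bound. Theorem 1 with $w=\varepsilon u$, where $u$ is the minimizer in Proposition 2, gives the lower bound.

If $\chi=\infty$, the same choice of $w$ gives $\mathcal J^*\ge\gamma$. The rule that stops at the first $t$ with $V^t\le1/\gamma$ has average run length and delay both equal to $\gamma$. This proves part 2. ∎

## Appendix E. Proof of Theorems 4 and 5

Write $\Pi_m(a,g)$ for the payoff of a single intervention $a$. We use one fact repeatedly. If all $\delta_k^2\le C\varepsilon$, then under any intervention the pre-change and post-change laws of $X$ differ by $O(\sqrt\varepsilon)$ in total variation. This follows from Pinsker's inequality.

### E.1 A Smooth Prior

**Lemma 6.** Fix functions $g_k$ of $x_{pa(k)}$ that do not depend on $\varepsilon$. Assume that $0\le g_k\le\kappa$, that $\sqrt{g_k}$ and each of its derivatives are bounded, and that $\sum_k\mathbb E_Pg_k>1$. Put $v=\sup_a\Pi_m(a,g)$.

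Suppose a method in $\mathcal C_\gamma$ has delay at most $D$ over $\mathcal G(\varepsilon,\kappa)$. Then for small $\varepsilon$ and all integers $N\ge D$,
$$\Big(1-\frac DN\Big)\log\frac\gamma N-\log2\le(v+C\sqrt\varepsilon)\,\varepsilon D+C\big(\varepsilon^2N+\varepsilon^{2+(m+1)/(2\beta)}N^2\big).\tag{7}$$
The term $C\sqrt\varepsilon$ can be dropped if the $g_k$ are constant. The last term can be dropped if $m=d$.

Consequently, if $v>0$ and either $m=d$ or $L\ll\varepsilon^{-(m+1)/(2\beta)}$, then $D\ge(1-o(1))L/(v\varepsilon)$.

*Proof.* **Construction.** Fix a small $t_0>0$. Let $\psi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)$, and equal to one on $[t_0,1-t_0]$. Use the cells of the grid of side $h=C_0\varepsilon^{1/(2\beta)}$ and independent uniform signs $\zeta_{k,z}$. On cell $z$, set
$$\delta_k(x)=\zeta_{k,z}\sqrt{2\varepsilon g_k(x)}\prod_{i\in pa(k)}\psi(\{x_i/h\}),$$
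where $\{\cdot\}$ is the fractional part. The Hölder norm is at most $C\sqrt\varepsilon\,h^{-\beta}$, uniformly in the signs. It is at most one if $C_0$ is large.

Let $\sigma=\min_k\sigma_k$. Given the earlier nodes, $X_i$ is Gaussian with standard deviation at least $\sigma$. By unimodality, $\{X_i/h\}$ has density at most $1+h/\sigma\le2$. So all the factors $\psi$ equal one with probability at least $1-4pt_0$, and
$$\mathrm{KL}(Q\|P)\ge\varepsilon\Big(\sum_k\mathbb E_Pg_k-C\sqrt\varepsilon-Ct_0\Big)\ge\varepsilon$$
for small $t_0$ and $\varepsilon$. The prior is therefore supported on $\mathcal G(\varepsilon,\kappa)$. We now bound $\mathcal K$ in Lemma 5.

**Nodes in $\mathrm{Ex}_m(S_t)$.** Convexity gives $\Delta_{t,k}\le\varepsilon g_k(X^t)$. Given the past and the intervention, the sum over these nodes has mean at most $\varepsilon(v+C\sqrt\varepsilon)$. It is at most $\varepsilon v$ if the $g_k$ are constant. Since $\{t\le\tau+\nu-1\}\in\mathcal F_{t-1}$ and $\bar{\mathbb E}\nu\le D$, this gives the first term of (7).

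**Other free nodes.** There are none if $m=d$. In general, the signs are independent under the posterior. Let $\hat\zeta_{k,z}$ be the posterior mean given $\mathcal F_{t-1}$. Observing the earlier nodes at time $t$ does not alter it.

Put $y=|\delta_k(X^t)|$, which does not depend on the signs, and let $z$ be the current cell. The standardized residual is a mixture of normal laws with means $\pm y$. Under the standard normal law, its likelihood ratio has second moment $\cosh y^2+\hat\zeta_{k,z}^2\sinh y^2$. KL divergence is at most the logarithm of this moment, so
$$\Delta_{t,k}\le y^4/2+y^2\hat\zeta_{k,z}^2\le C\varepsilon^2+C\varepsilon\,\hat\zeta_{k,z}^2 .\tag{8}$$

One observation of node $k$ updates one sign and has conditional mutual information at most $y^2/2$ with it. By Pinsker's inequality, the expected squared increment of that posterior mean is at most $y^2$. Posterior means are martingales that start at zero. Hence, throughout the window,
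$$\bar{\mathbb E}\sum_z\hat\zeta_{k,z}^2\le C\varepsilon N.$$

The node has at least $m+1$ free parents, each with conditional density at most $1/\sigma$. Given the past and the intervention, every cell thus has probability at most $(h/\sigma)^{m+1}$. By (8), the expected contribution of node $k$ at time $t$ from this case is at most
$$C\varepsilon^2+C\varepsilon^2h^{m+1}N.$$
Summing over $k$ and the $N$ times proves (7).

**The consequence.** We may assume $D\le L/(v\varepsilon)$. For fixed small $\eta$, take $N=\lceil L/(\eta v\varepsilon)\rceil$. Then $D/N\le\eta$ and $\log(\gamma/N)\sim L$. The last term of (7), if present, is
$$O\big(\varepsilon L+\varepsilon^{(m+1)/(2\beta)}L^2\big)=o(L).$$
Thus $v\varepsilon D\ge(1-\eta-o(1))L$. Let $\eta\to0$. ∎

### E.2 Proof of Theorem 4

**Part 1, lower bound.** Apply Lemma 6 with $m=0$ and constants $g_k=(1+\eta)u_k$, where $u$ is the minimizer in Proposition 2. Then $v=(1+\eta)/\chi$. Let $\eta\to0$.

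**Part 1, upper bound.** We check that discretization loses little. Let $Z$ be standard normal. Divide the line into $M$ intervals of equal normal probability, and let $\phi(z)$ be the mean of $Z$ on the interval containing $z$. Then $e_M=\|\phi(Z)-Z\|_{L^2}\to0$ along powers of two.

Let $q$ be the law of the interval containing $Z+\delta$, where $|\delta|\le1$. The variational formula for KL divergence and Jensen's inequality give
$$I(q)\ge\delta\,\mathbb E\phi(Z+\delta)-\log\mathbb Ee^{\delta\phi(Z)}\ge\delta\,\mathbb E\phi(Z+\delta)-\delta^2/2 .$$
By the Cauchy–Schwarz inequality,
$$|\mathbb E\phi(Z+\delta)-\delta|=\big|\mathbb E\big[(\phi(Z)-Z)(e^{\delta Z-\delta^2/2}-1)\big]\big|\le e_M\sqrt{e^{\delta^2}-1}\le2e_M|\delta| .$$
Together with data processing, this yields $(1-4e_M)\delta^2/2\le I(q)\le\delta^2/2$.

Choose $M$ with $4e_M\le\eta$. Apply Theorem 2 with $B=\kappa\varepsilon$ and $\alpha_0=(1-\eta)\varepsilon/\chi$. The delay is at most
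$$\frac{1+21\eta}{1-\eta}\,\frac{\chi L}\varepsilon+O\Big(\frac{\log\kappa}\varepsilon\Big).$$
Since $\log\kappa\ll L$, letting $\eta\to0$ slowly proves part 1.

**Part 2.** Some node $k$ lies in no set $\mathrm{Ex}_m(S)$. Take $g_k=2$ and all other $g_i=0$, so the first term on the right of (7) vanishes. Let $N$ be the integer part of $c_0$ times the minimum in the theorem, with $c_0<1$.

Since $\gamma\ge\varepsilon^{-4}$, we have $N\le\sqrt\gamma\log\gamma$. If $D\le N/2$, the left side of (7) is eventually at least $\frac15\log\gamma$. The right side is at most $C(c_0+c_0^2)\log\gamma$. For small $c_0$ this is a contradiction, so $D>N/2$. ∎

### E.3 Proof of Theorem 5

We use three published results.

- **Minimax theorem (Fan, 1953).** Let a function be affine in each of two arguments ranging over convex sets. If the set of the minimizing argument is compact Hausdorff and the function is continuous in that argument, then $\sup\min=\min\sup$.
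- **Metric entropy (Kolmogorov and Tikhomirov, 1959).** The unit ball of $C^\beta$ on a fixed cube in $\mathbb R^m$, $m\ge1$, has a $t$-net in supremum norm of log-cardinality $O(t^{-m/\beta})$.
- **Overshoot (Lorden, 1970).** For i.i.d. increments $\xi$ with $\mathbb E\xi>0$, the expected time for their sum to exceed $b\ge0$ is at most $b/\mathbb E\xi+\mathbb E\xi^2/(\mathbb E\xi)^2$.

**The value $v_m$.** Under a design, $X$ has a density given $S$. So $\Pi_m(\pi,\cdot)$ is weak* continuous on the weak* compact convex set $\mathcal H\subset\prod_kL^\infty(\mathbb R^{pa(k)})$.

Take $S$ uniform on $\mathcal S$ and $x$ standard normal. Then $X$ has a positive density given each $S$, and every node lies in some $\mathrm{Ex}_m(S)$. Every $g\in\mathcal H$ therefore has positive payoff, and compactness gives $v_m>0$.

Constant $g$ and linear programming duality give $v_m\le1/\chi_m$. For the reverse inequality, draw $S$ with probability $c_S/\chi_m$ from an optimal cover, and draw $x$ independently from $P$. If $m=0$, or if the $f_k$ are constant, the parents of each $k\in \mathrm{Ex}_m(S)$ then have their law under $P$. The payoff is thus at least $1/\chi_m$. For $m=d$, use $S=\emptyset$.

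**Lower bound.** By the minimax theorem, some $g^*\in\mathcal H$ has $\Pi_m(\pi,g^*)\le v_m$ for every design $\pi$. Let $\xi$ be centered Gaussian in $\mathbb R^p$ with covariance $t^2$ times the identity. Put $g'_k(x)=\mathbb Eg^*_k(x+\xi)$.

Fix an intervention $(S,x)$ and a value of $\xi$. Compare the law of $X+\xi$ under $(S,x)$ with the law of $X$ under $(S,x+\xi)$. Their clamped coordinates agree. The conditional means of their free coordinates differ by at most $C|\xi|$, because the $f_k$ are Lipschitz. So the two laws differ by at most $C|\xi|$ in total variation.

The law of $(S,x+\xi)$ is a design. Averaging over $\xi$, and also using the case $S=\emptyset$, gives
$$\sup_a\Pi_m(a,g')\le v_m+Ct,\qquad \sum_k\mathbb E_Pg_k'\ge1-Ct .$$
Now put $g=(1-\eta)g'+\eta\kappa$. Since $\kappa\ge2$, this satisfies the conditions of Lemma 6 once $t$ is small compared with $\eta$. It has $0<v\le v_m+O(\eta)$. Letting $\eta\to0$ proves the lower bound.

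**Upper bound.** Fix a design $\pi$ whose payoff is at least $v_m-\eta$ on $\mathcal H$. Choose $R$ such that, under this design and the pre-change model, $X\notin[-R,R]^p$ with probability at most $\eta$.

Use epochs of length $n$, where $\varepsilon^{-m/(2\beta)}\ll n\varepsilon\ll L$. In each epoch, draw $(S,x)$ from $\pi$ and repeat it $n$ times.

For $k\in \mathrm{Ex}_m(S)$, fixing the clamped parents turns $\delta_k$ into a Hölder function of at most $m$ variables, bounded by $\sqrt{2\kappa\varepsilon}$. Take an $\eta\sqrt\varepsilon$-net of all such functions on the corresponding cube $[-R,R]^{pa(k)\setminus S}$. Choose the net within the class and extend its members by zero. The product of these nets over $k$ has log-cardinality at most $H=O(\varepsilon^{-m/(2\beta)})$. A node with no free parents needs only $O(1)$ constants.

For a member $\phi$ of the product net, put
$$U_\phi=\sum_{t}\sum_{k\in \mathrm{Ex}_m(S)}\Big(\phi_k(X^t)\,\frac{X_k^t-f_k(X^t_{pa(k)})}{\sigma_k}-\frac{\phi_k(X^t)^2}2\Big),$$
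where $t$ runs over the epoch. Let $e^\Lambda$ be the average of $e^{U_\phi}$ over the net. Without a change it has mean one. Run the recursion of Algorithm 2 with threshold $L$. Since $n\ge1/\varepsilon$ eventually, the proof of Lemma 3 shows that this method is in $\mathcal C_\gamma$.

Given a model in $\mathcal G(\varepsilon,\kappa)$, put $g_k=\delta_k^2/(2\varepsilon)$. Then $0\le g_k\le\kappa$ and $\sum_k\mathbb E_Pg_k\ge1-O(\sqrt\varepsilon)$. Mixing $g$ with the constant $\kappa$, with weight $O(\sqrt\varepsilon)$, gives an element of $\mathcal H$. Hence $\Pi_m(\pi,g)\ge v_m-\eta-O(\sqrt\varepsilon)$.

Let $\phi$ be a net element that approximates the restrictions of the $\delta_k$. Given the parents, a summand of $U_\phi$ has post-change mean $\delta_k^2/2-(\delta_k-\phi_k)^2/2$. This is at least $\varepsilon g_k-\eta^2\varepsilon/2$ on the cube, and it is zero outside.

Thus $\Lambda\ge\xi:=U_\phi-H$, and these variables are i.i.d. over post-change epochs. Uniformly over the class, for small $\varepsilon$,
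$$\mathbb E\xi\ge n\varepsilon\,(v_m-O(\eta)),\qquad \mathbb E\xi^2=O\big((n\varepsilon)^2\big).$$
The second bound holds because the drift of $U_\phi$ is $O(n\varepsilon)$, its martingale part has variance $O(n\varepsilon)$, and $H\ll n\varepsilon$.

Discard the epoch containing $\tau$ and apply the overshoot bound. The delay is at most
$$\frac{L}{\varepsilon(v_m-O(\eta))}+O(n).$$
Since $n\ll L/\varepsilon$, letting $\eta\to0$ completes the proof. ∎

## Appendix F. Proof of Theorem 6

**Upper bound.** Group time into rounds of $\ell+R$ steps, and clamp every node during the first $\ell$ steps of each round. Given its intervention, a round is then independent of the past. It is one observation from a static network on $(\ell+R)p$ nodes, in which every independent set of $G_R$ can be exposed.

Run Replay on these rounds, drawing the states of step 1 from $\mu$ by simulation. The proof of Lemma 4 only requires these states to be independent draws from the law that defines the $w_k$, so it still applies.

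By stationarity, the last $Rp$ nodes have total size at least $R\varepsilon$. Proposition 2 therefore allows $\alpha_0=R\varepsilon/\chi_{\rm lag}$. The proof of Theorem 2 discards the epoch containing $\tau$, so it also covers a change in the middle of a round. With a run length of $\gamma/(\ell+R)$ rounds, the delay in time steps is at most
$$(1+21\eta)\,\frac{\ell+R}R\,\frac{\chi_{\rm lag}\log\gamma}\varepsilon+O(1).$$
Let $\gamma\to\infty$, and then let $\eta\to0$ and $R\to\infty$.

**Lower bound.** Fix $R$. By duality, there are weights $y(r,k)\ge0$ on $G_R$ with total $\chi_f(G_R)$ and with weight at most one on every independent set. Put
$$w_k=\frac{\varepsilon}{\chi_f(G_R)}\sum_{r=1}^Ry(r,k),$$
so that $\sum_kw_k=\varepsilon$. Use the prior of Appendix C, with cells in the space of all parents, including the lagged ones. Since $I(q_k(x))=w_k$ for every $x$, each model in the prior has size $\varepsilon$. Lemma 5 does not use independence over time, so it remains valid.

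The pairs $(t,k)$ that are free and have all their parents clamped form an independent set of $G_\infty$. Consider those in a window of $\nu$ times. Exactly $\nu+R-1$ time shifts of $y$ meet the window, and each gives these pairs total weight at most one. Their total $w$-weight is therefore at most $\varepsilon(\nu+R-1)/\chi_f(G_R)$.

The first $\ell$ steps after the change contribute at most $\ell\varepsilon$ to $\mathcal K$. At later times, any other free node has a free parent generated at or after $\tau$. It can revisit a cell only if that parent falls within $h$ of an earlier value of the same coordinate, at a time no earlier than $\tau-\ell$. As in Appendix C, the probability of this tends to zero with $h$.

Let $D$ be the worst-case delay. For $N\ge D$, Lemma 5 now gives
$$\Big(1-\frac DN\Big)\log\frac\gamma N-\log2\le\frac{\varepsilon(D+R)}{\chi_f(G_R)}+\ell\varepsilon .$$
We may assume $D=O(\log\gamma)$. Taking $N=\lceil\log^2\gamma\rceil$ gives $D\ge(\chi_f(G_R)-o(1))\log\gamma/\varepsilon$. Take the supremum over $R$. ∎
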